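\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}

\title{Batched Nonparametric Bandits via $k$-Nearest Neighbor Lower Confidence Bounds: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret bound $KMT^{\frac{1-\gamma}{1-\gamma^M}}(\ln T)^\gamma$ stated by \citet{arya} for \texttt{BaNk-UCB}, a nearest neighbor algorithm for contextual bandits with $K$ arms and $M$ batches. The theorem is false as stated: the algorithm misses this rate by a power of $T$, even with two linear arms and random tie-breaking. We keep its estimator and batch schedule, change the rule for selecting an arm, and prove the stated rate, with the same logarithmic factor, for every fixed $K$ on regular domains. The proof takes about a page and consists of two Chernoff bounds and one induction. We also show that no policy on this schedule attains the stated bound on arbitrary bounded domains, or uniformly in $K$.
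\end{abstract}

\section{Introduction}

In a batched contextual bandit, the learner acts on a stream of contexts but sees rewards only at $M$ times. Suppose that the mean rewards are Lipschitz on a subset of $\R^d$ and satisfy a margin condition with exponent $\alpha$. Theorem~1 of \citet{arya} asserts that the expected regret of the $k$-nearest neighbor ($k$-NN) algorithm \texttt{BaNk-UCB} satisfies
\begin{equation}\label{eq:claim}
\mathcal R_T\lesssim K M\,T^{\frac{1-\gamma}{1-\gamma^M}}(\ln T)^\gamma,\qquad \gamma=\frac{1+\alpha}{2+d}.
\end{equation}
(All references to that paper are to its arXiv version.)

This assertion is false. An upper confidence bound (UCB) favors an arm that has few samples near the current context. In the sequential setting, further pulls soon shrink that arm's bonus. In the batched setting the bonus is frozen, so a neglected arm can take over a region for a whole batch.

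We use the \emph{lower} confidence bound instead, and explore at random among the arms whose lower bound is close to the largest. This choice also makes the analysis short. An arm that is nearly optimal now was nearly optimal at nearby contexts in the past, when the tolerance was larger. It was therefore sampled there, and its lower bound is accurate. For all other arms we need only that the lower bound is valid, so their pulls never have to be counted.

Our contributions are:
\begin{itemize}
\item A short, self-contained proof of \eqref{eq:claim} for the modified rule, for every fixed $K$ and every $M$, on regular domains such as convex ones (Theorem~\ref{thm:upper}). The proof applies to arbitrary batch schedules. The dependence on the number of arms is $K^{1+\gamma}$.
\item Counterexamples for the three points on which Theorem~\ref{thm:upper} departs from the original statement (Theorem~\ref{thm:counter}). The algorithm must change, the domain must be restricted, and the factor $K^{1+\gamma}$ cannot in general be replaced by $K$.
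\end{itemize}

\subsection{Related Work}

Batched bandits without contexts were studied by \citet{prcs} and \citet{gao}. For nonparametric contextual bandits in the sequential setting, \citet{rz} and \citet{pr} use bins, while \citet{reeve} and \citet{zhao} use nearest neighbors. The estimator and the adaptive choice of $k$ below are due to \citet{zhao}, and were carried over to batches by \citet{arya}.

The exponent in \eqref{eq:claim} is due to \citet{jm}. They prove the lower bound and attain it for two arms, up to a factor $(\ln T)^2$, by successive elimination on a tree of bins. \citet{jm2} give the factor $M\ln T$. Our counterexamples do not affect these results.

Several of our ingredients have precedents. Sampling evenly among plausible arms comes from successive elimination \citep{evendar}. Showing that near-optimal arms survive while clearly inferior ones do not is the strategy of \citet{pr}. \citet{hu} treat a local shortage of samples as evidence against an arm, which a lower confidence bound does implicitly. \citet{lancewicki} show, without contexts, that UCB handles delayed feedback worse than elimination does. The effect of irregular supports on rates is known from classification \citep{at}.

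\section{Setup}

Fix a horizon $T$, arms $\mathcal A=\{1,\dots,K\}$ with $2\le K\le T$, and a grid $0=t_0<t_1<\dots<t_M=T$. In round $t$ the learner sees $X_t\in\mathcal X\subset\R^d$, pulls an arm $a_t$, and earns
\[
Y_t=f_{a_t}(X_t)+\epsilon_t .
\]
During batch $m$, that is, for $t_{m-1}<t\le t_m$, only the rewards up to time $t_{m-1}$ are available. The learner may use independent randomization. Let $f_*=\max_a f_a$, and let $\Delta_a=f_*-f_a$ be the gap of arm $a$. The expected regret is $\mathcal R_T=\E\sum_{t\le T}\Delta_{a_t}(X_t)$.

The first four assumptions are those of \citet{arya}, except that we relax independence of the noise to a conditional bound.

\begin{assumption}[Sub-Gaussian noise]\label{as:noise}
There is $\sigma>0$ such that, given all contexts, the learner's randomization and $\epsilon_1,\dots,\epsilon_{t-1}$, the conditional mean of $e^{\theta\epsilon_t}$ is at most $e^{\theta^2\sigma^2/2}$ for every $\theta\in\R$.
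\end{assumption}

\begin{assumption}[Context density]\label{as:density}
The contexts are i.i.d.\ on a bounded set $\mathcal X$, with a density that is at least $\underline c>0$ there.
\end{assumption}

\begin{assumption}[Lipschitz smoothness]\label{as:lip}
Every $f_a$ is $L$-Lipschitz on $\mathcal X$, where $L>0$.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
There are $\alpha\in(0,d]$, $D_\alpha>0$ and $\delta_0\in(0,1)$ with $\P_X(0<\Delta_a\le\delta)\le D_\alpha\delta^\alpha$ for all $a$ and all $\delta\in[0,\delta_0]$.
\end{assumption}

Replacing $D_\alpha$ by $D=\max\{D_\alpha,\delta_0^{-\alpha}\}$ makes this inequality valid for every $\delta>0$. We add one standard condition, which is also used by \citet{reeve} and \citet{jm2}.

\begin{assumption}[Regular support]\label{as:regular}
There is $c_0>0$ with $\P_X(B(x,r))\ge c_0r^d$ for all $x\in\mathcal X$ and $0<r\le1$.
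\end{assumption}

\begin{remark}
For convex $\mathcal X$, Assumption~\ref{as:regular} follows from Assumption~\ref{as:density}. Indeed, $\mathcal X\cap B(x,r)$ contains $x+(r/R)(\mathcal X-x)$, where $R=\max\{1,\operatorname{diam}\mathcal X\}$.
\end{remark}

\paragraph{Notation:} $B(x,r)$ is the closed Euclidean ball. The largest gap $\bar\Delta=\sup_{a,x}\Delta_a(x)$ is finite by Assumptions~\ref{as:density} and~\ref{as:lip}. Constants, including those hidden in $\lesssim$, depend only on $d$, $\bar\Delta$ and the constants in the assumptions. They do not depend on $T$, $M$ or $K$.

\section{Batched Nonparametric $k$-Nearest Neighbor-LCB (\texttt{BaNk-LCB}) Algorithm}

For a round $t$ in batch $m$, write $n=t_{m-1}$. Let $d_{a,t,j}$ be the distance from $X_t$ to its $j$th nearest neighbor in $\{X_s:s\le n,\ a_s=a\}$, or $\infty$ if this set has fewer than $j$ points. Distances from $X_t$ to the other contexts are almost surely distinct. Put
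\begin{equation}\label{eq:k}
k_{a,t}=\max\Big\{j\ge1: Ld_{a,t,j}\le\sqrt{\ell/j}\Big\},\qquad
w_{a,t}=\sigma\sqrt{2\ell'/k_{a,t}}+Ld_{a,t,k_{a,t}},
\end{equation}
and let $\bar Y_{a,t}$ be the average reward of these $k_{a,t}$ neighbors. If no $j$ qualifies, as in the first batch, set $\bar Y_{a,t}=0$ and $w_{a,t}=\infty$.

\texttt{BaNk-UCB} takes $\ell=\ln n$ and $\ell'=\ln(dn^{2d+3}K)$. It pulls an arm maximizing $\bar Y_{a,t}+w_{a,t}$, with arbitrary tie-breaking.

We take $\ell=\ell'=5\ln T$ and use the lower confidence bound $\check f_{a,t}=\bar Y_{a,t}-w_{a,t}$. By \eqref{eq:k},
\begin{equation}\label{eq:width}
w_{a,t}\le\kappa\sqrt{\ell/k_{a,t}},\qquad\text{where }\kappa=1+\sqrt2\,\sigma .
\end{equation}
Let $h(u)=(K\ell/u)^{1/(d+2)}$, the usual bandwidth for $u/K$ samples. Let $\lambda=2L/(2^{1/(d+2)}-1)$, so that
\begin{equation}\label{eq:half}
(\lambda+2L)\,h(n)=\lambda\,h(n/2).
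\end{equation}
In each round $t$ we draw a \emph{proposal} $U_t$ uniformly from $\mathcal A$, independently of everything else. The tolerance $\tau_t$ for accepting it is computed from earlier proposals near $X_t$:
\begin{equation}\label{eq:tau}
\begin{gathered}
I_t=\{s\le n/2:\|X_s-X_t\|\le h(n)\},\\
j_t=\min\Big\{\Big\lfloor\frac{\ell}{L^2h(n)^2}\Big\rfloor,\ \min_{a}\#\{s\in I_t:U_s=a\}\Big\},\qquad
\tau_t=\lambda h(n)+2\kappa\sqrt{\ell/j_t}.
\end{gathered}
\end{equation}
In the first batch, and whenever $j_t=0$, we set $\tau_t=\infty$ and accept the proposal.

\begin{algorithm}[H]
\caption{\texttt{BaNk-LCB}}\label{alg}
\begin{algorithmic}[1]
\For{$m=1,\dots,M$}
\For{$t=t_{m-1}+1,\dots,t_m$}
\State Observe $X_t$, draw $U_t$, and compute $(\check f_{a,t})_{a\in\mathcal A}$ and $\tau_t$.
\State If $\check f_{U_t,t}\ge\max_a\check f_{a,t}-\tau_t$, pull $U_t$. Otherwise pull any maximizer of $\check f_{a,t}$.
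\EndFor
\State Receive the rewards of batch $m$.
\EndFor
\end{algorithmic}
\end{algorithm}

The inputs are the same as for \texttt{BaNk-UCB}: the grid, $K$, $d$, $L$ and $\sigma$. Given the grid, the algorithm needs neither $\alpha$ nor any bound on the density.

\section{Minimax Analysis on the Expected Regret}

\subsection{Batch sizes}

The schedule of \citet{arya}, which follows \citet{jm}, is
\begin{equation}\label{eq:grid}
t_1=\lfloor bd\rfloor,\qquad t_m=\lfloor b\,t_{m-1}^\gamma\rfloor\quad(2\le m\le M),
\end{equation}
with $b$ such that $t_M=T$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have $T\ge(b/2)^{1+\gamma+\dots+\gamma^{M-1}}$. Hence $b\le2T^{\frac{1-\gamma}{1-\gamma^M}}$.

\subsection{Regret bounds}

The first lemma collects the two concentration bounds. Let $h_0=\min\{1,1/L,\sqrt{c_0/24}\}$.

\begin{lemma}\label{lem:event}
There is a constant $C$ such that, with probability at least $1-3/T$, every round $t$ satisfies:
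\begin{enumerate}
\item[(i)] $|\bar Y_{a,t}-f_a(X_t)|\le w_{a,t}$ for all $a$;
\item[(ii)] $\tau_t\le Ch(n)$, provided that $t>t_1$ and $h(n)\le h_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Condition on all contexts and on the learner's randomization. Fix $a$, $t$ and $u,k\le n$. The indicator $J_s=1\{a_s=a,\ \|X_s-X_t\|\le\|X_u-X_t\|\}$ is determined by $\epsilon_1,\dots,\epsilon_{s-1}$. By Assumption~\ref{as:noise}, $\exp\sum_{s\le n}J_s(\theta\epsilon_s-\theta^2\sigma^2/2)$ therefore has mean at most $1$. Markov's inequality with $\theta=\pm\sqrt{2\ell/k}/\sigma$ gives
\begin{equation}\label{eq:noise}
\P\Big(\sum_{s\le n}J_s=k,\ \Big|\frac1k\sum_{s\le n}J_s\epsilon_s\Big|>\sigma\sqrt{2\ell/k}\Big)\le2e^{-\ell}=2T^{-5}.
\end{equation}
There are at most $T^4$ choices of $(a,t,u,k)$, so with probability at least $1-2/T$ none of these events occurs. Taking $k=k_{a,t}$, and for $u$ the round of the $k$th neighbor, bounds the noise in $\bar Y_{a,t}$ by the first term of $w_{a,t}$. Assumption~\ref{as:lip} bounds the bias by the second term.

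(ii) Write $h=h(n)$. Since $h\le1$, we have $n\ge2$ and $\lfloor n/2\rfloor\ge n/3$. Given $X_t$, the count $\#\{s\in I_t:U_s=a\}$ is binomial. By Assumption~\ref{as:regular}, its mean satisfies
\[
\mu\ge\frac{n}{3}\cdot\frac{c_0h^d}{K}=\frac{c_0\ell}{3h^2}\ge8\ell .
\]
By the Chernoff bound, the count is below $\mu/2$ with probability at most $e^{-\mu/8}\le T^{-5}$. Take a union bound over $(a,t)$, and note that $\ell/(Lh)^2\ge1$. With probability at least $1-1/T$, all the rounds in question have $j_t\ge c_1\ell/h^2$, where $c_1=\min\{c_0/6,1/(2L^2)\}$. This gives (ii) with $C=\lambda+2\kappa/\sqrt{c_1}$.
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{lem:gap}
If (i) holds in every round, then $\Delta_{a_t}(X_t)\le2\tau_t$ in every round.
\end{lemma}

\begin{proof}
Call arm $a$ \emph{good in round $t$} if $\Delta_a(X_t)\le\lambda h(t)$. We show by induction on $t$ that
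\begin{equation}\label{eq:inv}
\check f_{a,t}\ge f_*(X_t)-\tau_t\qquad\text{for every arm $a$ that is good in round $t$.}
\end{equation}
By (i), no lower confidence bound exceeds $f_*(X_t)$. So \eqref{eq:inv} implies that a good arm is pulled whenever it is proposed.

If $\tau_t=\infty$, there is nothing to prove. Otherwise let $a$ be good in round $t$, and let $s\in I_t$. Since $\Delta_a$ is $2L$-Lipschitz and $h$ is decreasing, \eqref{eq:half} gives
\[
\Delta_a(X_s)\le\lambda h(t)+2Lh(n)\le\lambda h(n/2)\le\lambda h(s).
\]
Thus $a$ was good in round $s$. By induction, it was pulled in every round $s\in I_t$ with $U_s=a$, and there are at least $j_t$ such rounds. Hence $Ld_{a,t,j_t}\le Lh(n)\le\sqrt{\ell/j_t}$, so $k_{a,t}\ge j_t$. By (i) and \eqref{eq:width},
\[
\check f_{a,t}\ge f_a(X_t)-2w_{a,t}\ge f_*(X_t)-\lambda h(n)-2\kappa\sqrt{\ell/j_t}=f_*(X_t)-\tau_t ,
\]
which completes the induction.

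An optimal arm is good. So (i), the selection rule and \eqref{eq:inv} give
\[
f_{a_t}(X_t)\ge\check f_{a_t,t}\ge\max_a\check f_{a,t}-\tau_t\ge f_*(X_t)-2\tau_t.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:noise}--\ref{as:regular}, for every grid, \texttt{BaNk-LCB} satisfies
\begin{equation}\label{eq:any}
\mathcal R_T\lesssim t_1+K^{1+\gamma}(\ln T)^\gamma\sum_{m=2}^M\frac{t_m-t_{m-1}}{t_{m-1}^\gamma},\qquad\gamma=\frac{1+\alpha}{2+d}.
\end{equation}
In particular, on the grid \eqref{eq:grid},
\begin{equation}\label{eq:main}
\mathcal R_T\lesssim K^{1+\gamma}M\,T^{\frac{1-\gamma}{1-\gamma^M}}(\ln T)^\gamma .
\end{equation}
\end{theorem}

\begin{proof}
The first batch costs at most $\bar\Delta t_1$, and failure of the event in Lemma~\ref{lem:event} costs at most $3\bar\Delta$ in total. Consider a round $t$ in batch $m\ge2$, and write $h=h(t_{m-1})$. If $h>h_0$, the round costs at most $\bar\Delta\le\bar\Delta(h/h_0)^{1+\alpha}$. If $h\le h_0$, then on the event of Lemma~\ref{lem:event} we have $\Delta_{a_t}(X_t)\le2Ch$ by Lemma~\ref{lem:gap}. The round then contributes at most
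\begin{equation}\label{eq:margin}
2Ch\cdot\P_X\big(0<\Delta_a\le2Ch\text{ for some }a\big)\le KD(2Ch)^{1+\alpha}.
\end{equation}
Since $h^{1+\alpha}=(5K\ln T/t_{m-1})^\gamma$, summing over rounds gives \eqref{eq:any}. On the grid \eqref{eq:grid}, we have $t_1\le bd$ and each term of the sum is at most $b$. This gives \eqref{eq:main}.
\end{proof}

\begin{remark}[Number of arms]
For fixed $K$, the bounds \eqref{eq:main} and \eqref{eq:claim} coincide. If the margin condition is imposed on the smallest positive gap, as in \citet{pr} and \citet{reeve}, the factor $K$ in \eqref{eq:margin} disappears. Then $K^{1+\gamma}$ becomes $K^\gamma$, and \eqref{eq:claim} holds uniformly in $K$.
\end{remark}

\begin{remark}[Comparison with previous work]
The $k$-NN UCB analyses count pulls of inferior arms at every scale of the gap and then add up the scales. \citet{reeve} do this with nested partitions. \citet{zhao} and \citet{arya} use an expected sample density, and the latter argument has ten lemmas. The binning approach of \citet{jm,jm2} maintains a tree of active bins and active arm sets, with bin widths matched to batch lengths. Lemma~\ref{lem:gap} replaces these constructions by a bound on the gap in each round. It needs no partition, no concentration uniformly over $\mathcal X$, and no upper bound on the density. The margin condition enters only in \eqref{eq:margin}, and the schedule only in the last step.
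\end{remark}

The following known result, which our proofs do not use, shows that the exponent of $T$ in \eqref{eq:main} is optimal.

\begin{theorem}[{\citealp[Theorem~1]{jm}}]
Let $K=2$ and $\alpha\le1$, and let the contexts be uniform on $[0,1]^d$. For every $M$-batch policy with a prespecified grid, some instance with rewards in $[0,1]$ satisfying Assumptions~\ref{as:lip} and~\ref{as:margin} has $\mathcal R_T\gtrsim T^{\frac{1-\gamma}{1-\gamma^M}}$.
\end{theorem}

\section{Counterexamples}

Arbitrary tie-breaking already contradicts \eqref{eq:claim}. Take $M=2$, $f_1\equiv1$ and $f_2\equiv0$, and break ties in favor of arm~1. Then \texttt{BaNk-UCB} never pulls arm~2 in the first batch. That arm has an infinite index throughout the second batch, and the regret is $T-t_1\sim T$. Random tie-breaking removes this example but does not save the bound.

For the next theorem, let $d=\alpha=1$, so that $\gamma=2/3$. The noise is i.i.d.\ standard Gaussian and independent of the contexts, with $\sigma=1$. We use the grid \eqref{eq:grid} with $M$ fixed, an integer $b=t_1\to\infty$, and $T=t_M$. The right side of \eqref{eq:claim} is then of order $Kb(\ln b)^{2/3}$.

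\begin{theorem}\label{thm:counter}
In each case below, Assumptions~\ref{as:noise}--\ref{as:margin} hold with absolute constants, and $\bar\Delta\le2$.
\begin{enumerate}
\item[(a)] Let the contexts be uniform on $[0,1]$, and let $K=2$, $f_1(x)=x/10$, $f_2\equiv0$, $L=1$ and $M\ge3$. With uniformly random tie-breaking, \texttt{BaNk-UCB} has $\mathcal R_T\gtrsim b^{13/9}(\ln b)^{2/3}$.
\item[(b)] Let $K=M=2$. There is a fixed bounded open set $\mathcal X\subset\R$, with uniform contexts, on which every policy has $\mathcal R_T\gtrsim b^{23/21}$ for some reward functions.
\item[(c)] Let the contexts be uniform on $[0,1]$, let $M=2$, and let $K\le b^{1/4}$ be even. Every policy has $\mathcal R_T\gtrsim K^{5/3}b=K^{1+\gamma}b$ for some reward functions.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. For $M=3$, part (a) gives the power $T^{13/19}$ on a single fixed instance, whereas \eqref{eq:claim} asserts $T^{9/19}$. Parts (b) and (c) concern the worst case over rewards. Part (b) shows that Assumption~\ref{as:regular} cannot be dropped. Part (c) contradicts \eqref{eq:claim} when $K/\ln T\to\infty$.

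Part (a) points to a specific step in \citet{arya}. Lemma~7 there concerns the number of pulls in a ball \emph{before} batch $m$. The paragraph after it applies that bound to the pulls \emph{during} batch $m$, which can be far more numerous.

\section{Conclusion}

Lower confidence bounds with a shrinking tolerance give the rate announced by \citet{arya}, for any fixed number of arms on a regular domain. The proof rests on one observation: an arm that is good now was good nearby in the past. The original statement is false and cannot be recovered in full. One range remains unsettled here. Under Assumption~\ref{as:margin}, when $K\to\infty$ with $K=O(\ln T)$, our bound exceeds \eqref{eq:claim} by the factor $K^\gamma$, and Theorem~\ref{thm:counter}(c) does not exclude a policy that attains \eqref{eq:claim}.

\appendix
\section{Proofs for the Counterexamples}\label{app}

This appendix proves Theorem~\ref{thm:counter}. It is not needed for Theorem~\ref{thm:upper}. We use three classical inequalities:
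\begin{itemize}
\item \emph{Dvoretzky--Kiefer--Wolfowitz (DKW).} The empirical distribution function $F_N$ of $N$ i.i.d.\ samples from $F$ satisfies $\P(\sup|F_N-F|>z)\le2e^{-2Nz^2}$.
\item \emph{Kolmogorov.} Partial sums $S_i$ of independent centered variables satisfy $\P(\max_{i\le N}|S_i|\ge z)\le\operatorname{Var}(S_N)/z^2$.
\item \emph{Pinsker.} Total variation distance and Kullback--Leibler divergence satisfy $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
\end{itemize}

\subsection{The UCB rule}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(a)]
The margin condition holds with $D_\alpha=10$. We have $t_1=b$, $t_2\sim b^{5/3}$ and $t_3\sim b^{19/9}$. Put $r=(\ln b/b)^{1/3}$, so that $\ln b=br^3$. Within a batch, regard each index as a function of the context $x$. All $o_P$ and $O_P$ terms below are uniform over the stated ranges.

\emph{Batch 1.} Both indices are infinite, so the arms are chosen by fair coin flips. Apply DKW to the variables $X_s+a_s$, which are uniform on $[1,3]$. Every interval $J\subset[0,1]$ receives $b|J|/2+O_P(\sqrt b)$ pulls of each arm, and $\sqrt b=o(br)$. So for $x\in[2r,7r]$ and $j\le1.5\,br$, the $j$th nearest first-batch pull of either arm is at distance $d_j=j/b+o_P(r)$.

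Apply the rule \eqref{eq:k} to these data with $\ell=\beta\ln b$, where $1\le\beta\le5/3$. Its condition reads $jd_j^2\le\beta br^3$, and the left side increases with $j$. Since $\beta^{1/3}<1.5$, the rule selects
\begin{equation}\label{eq:kb}
k=(\beta^{1/3}+o_P(1))\,br,\qquad d_k=(\beta^{1/3}+o_P(1))\,r .
\end{equation}
The selected neighbors are consecutive, in spatial order, among the $O_P(br)$ first-batch pulls of that arm in $[0,9r]$. By Kolmogorov's inequality, applied conditionally on the contexts and coin flips, their noise sum is $O_P(\sqrt{br})$. Their average noise is therefore $O_P((br)^{-1/2})=O_P(r/\sqrt{\ln b})=o_P(r)$.

\emph{Batch 2.} Let $x\in[2r,7r]$. By \eqref{eq:kb} with $\beta=1$, and since $\ell'=\ln(2b^5)$, both arms have width $w=(1+\sqrt{10}+o_P(1))r$. All selected neighbors lie to the right of $r-o_P(r)$. The index of arm~1 thus exceeds that of arm~2 by at least $r/10-o_P(r)$. With probability tending to one, batch~2 pulls only arm~1 on $[2r,7r]$. We work on this event.

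\emph{Batch 3.} Consider the rounds with $X_t\in[4r,5r]$. Arm~2 has gained no samples within distance $2r$ of $X_t$. So \eqref{eq:kb} applies with $\beta=\ln t_2/\ln b\in[1,5/3]$, and the index of arm~2 is at least $r-o_P(r)$.

By DKW for the contexts of batch~2, arm~1 has gained $(2+o_P(1))b$ samples within distance $b^{-2/3}$ of $X_t$. Since $b^{-2/3}\le\sqrt{\ln t_2/b}$, with probability tending to one we have $k_{1,t}\ge b$ in all these rounds. The width and bias of arm~1 are then $O(\sqrt{\ln b/b})=o(r)$. Its average noise is $o_P(r)$ as well, because \eqref{eq:noise}, with $\ell=5\ln T\lesssim\ln b$, and the union bound after it hold for every policy. So the index of arm~1 is at most $r/2+o_P(r)$.

With probability tending to one, arm~2 is therefore pulled in all these rounds. There are $(1+o_P(1))t_3r$ of them, and each costs at least $0.4r$. Hence $\mathcal R_T\gtrsim t_3r^2\sim b^{13/9}(\ln b)^{2/3}$.
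\end{proof}

\subsection{Irregular domains and many arms}

Now $M=2$, so $T-b\sim b^{5/3}$. We use Assouad's method, as do \citet{at}, \citet{rz} and \citet{jm}. Fix a policy, and include its random seed in the first-batch data. The law of $(X_s,a_s)_{s\le b}$ does not depend on the rewards. Hence the Kullback--Leibler divergence between the first-batch data under reward functions $f$ and $g$ equals
\[
\frac12\,\E\sum_{s\le b}\big(f_{a_s}(X_s)-g_{a_s}(X_s)\big)^2 .
\]

\begin{lemma}\label{lem:assouad}
Consider instances indexed by $\omega\in\{\pm1\}^q$ with a common context law, disjoint sets $B_1,\dots,B_q$ of probability $p$ each, and arms $e_1,\dots,e_q$. Suppose that:
\begin{itemize}
\item on $B_j$, arm $e_j$ has gap at least $\eta$ if $\omega_j=-1$, and every other arm has gap at least $\eta$ if $\omega_j=1$;
\item any two instances differing only in $\omega_j$ have first-batch divergence at most $v_j$, where $\sum_jv_j\le q/2$.
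\end{itemize}
Then some instance has $\mathcal R_T\ge(T-b)qp\eta/4$.
\end{lemma}

\begin{proof}
Fix $t>b$, an index $j$, and the other coordinates of $\omega$. Given $X_t\in B_j$, the event $\{a_t=e_j\}$ is a randomized test of $\omega_j$ based on the first-batch data. By Pinsker's inequality, its two error probabilities sum to at least $1-\sqrt{v_j/2}$. Each error costs at least $\eta$. Averaged over $\omega$, the regret of round $t$ is thus at least $\frac{p\eta}2\sum_j(1-\sqrt{v_j/2})$. By concavity of the square root, this is at least $qp\eta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(b)]
For each level $i\ge1$, divide $[2^{-i},2^{1-i}]$ into $2^i$ cells of length $4^{-i}$. From each cell keep the central open interval of length $8^{-i}$. Let $\mathcal X$ be the union of all kept intervals. Its length is $\sum_i4^{-i}=1/3$, so the uniform density is $3$.

Let $i\ge1$ be the least level with $2^{7i}\ge b$, and let $B_1,\dots,B_q$ be its kept intervals. Then $q=2^i$ and $p=3\cdot8^{-i}$. Put $\eta=4^{-i}/4$, $e_j=1$ and $f_2\equiv0$. On the $j$th cell $Q_j$ of level $i$, set
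\[
f_1(x)=\omega_j\min\{\eta,\operatorname{dist}(x,\R\setminus Q_j)\},
\]
and set $f_1=0$ elsewhere. This function is $1$-Lipschitz. It equals $\omega_j\eta$ on $B_j$ and vanishes on the rest of $\mathcal X$. Since $qp=12\eta$, the margin condition holds with $D_\alpha=12$.

We may take $v_j=2bp\eta^2=\frac38\,b\,2^{-7i}\le\frac12$. Lemma~\ref{lem:assouad} gives $\mathcal R_T\gtrsim b^{5/3}2^{-4i}\gtrsim b^{5/3-4/7}=b^{23/21}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(c)]
Put $q=K/2$ and $\delta=\frac12(q/b)^{1/3}$. Since $q^4\le b$, we have $\delta\le1/(2q)$. Divide $[0,1]$ into $q$ equal cells with centers $z_j$. For a bijection $j\mapsto e_j$ from $\{1,\dots,q\}$ to $\{q+1,\dots,2q\}$, define
\[
f_j(x)=-|x-z_j|,\qquad f_{e_j}(x)=f_j(x)+\omega_j\,(\delta-|x-z_j|)_+ .
\]
These functions are $2$-Lipschitz, and all gaps are at most $2$. In cell $j$, one of the arms $j,e_j$ is optimal and the other has gap $(\delta-|x-z_j|)_+$. Outside cell $j$, both have gap at least $|x-z_j|-1/(2q)$, the distance from $x$ to that cell. So the margin condition holds with $D_\alpha=4$.

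Let $N_j$ be the expected number of first-batch pulls of $e_j$ within distance $\delta$ of $z_j$. For a uniformly random bijection, each $N_j$ has mean at most $2\delta b/q$. Fix a bijection with $\sum_jN_j\le2\delta b$. We may take $v_j=2\delta^2N_j$, and then $\sum_jv_j\le4\delta^3b=q/2$.

Apply Lemma~\ref{lem:assouad} with $B_j=[z_j-\delta/2,z_j+\delta/2]$, $p=\delta$ and $\eta=\delta/2$. It gives $\mathcal R_T\ge(T-b)q\delta^2/8\gtrsim K^{5/3}b$.
\end{proof}

\end{document}
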